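\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\pin}{\pi^{(n)}}
\newcommand{\nun}{\nu^{(n)}}
\newcommand{\mun}{\mu_z^{(n)}}
\newcommand{\rme}{\mathrm{e}}

\title{A Short Proof of Approximate Heavy Tails\\ in Offline Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Pavasovic, Durmus and \c{S}im\c{s}ekli states that the stationary distribution of offline (multi-pass) SGD for least squares on $n$ data points has the power-law tail $t^{-\alpha}$ of online SGD, up to a factor $2^{\pm\alpha}$ and an additive error of order $n^{-1/2}/t$. Their proof relies on sharp concentration inequalities for empirical measures in the Wasserstein metric. We give a short proof in which no sharp rate is needed. If the two stationary distributions are compared in the Wasserstein-$p$ metric with $p$ just below $\alpha$, Young's inequality turns \emph{any} polynomial rate for the empirical measure into the required error, and a single histogram provides such a rate. The same argument removes the factor $2^{\pm\alpha}$, gives any negative power of $n$ in place of $n^{-1/2}$, and avoids a step of the original proof that fails in dimension three and higher. We also recover the companion theorem for strongly convex losses.
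\end{abstract}

\section{Introduction}

Consider the minimization of a risk $x\mapsto\E[f(x,Z)]$ over $\R^d$, where the law $\mu_z$ of $Z$ is known only through i.i.d.\ samples $Z_1,Z_2,\dots$. With step size $\eta$ and batch size $b$, stochastic gradient descent (SGD) iterates
\begin{equation}\label{eq:sgd}
X_{k+1}=X_k-\frac{\eta}{b}\sum_{i\in\Omega_{k+1}}\nabla f(X_k,Z_i).
\end{equation}
In \emph{online} SGD, every batch $\Omega_k$ consists of $b$ fresh indices. In \emph{offline} SGD, the sample $Z_1,\dots,Z_n$ is fixed, $n\ge b$, and the batches are independent uniform $b$-subsets of $\{1,\dots,n\}$. We write $\pi$ and $\pin$ for the two stationary distributions, and
\[
T(t)=\pi(\{x:\|x\|>t\}),\qquad T_n(t)=\pin(\{x:\|x\|>t\})
\]
for their tails. The second tail is random, since it depends on the sample.

Online SGD can produce power laws from light-tailed data. For least squares, \cite{GSZ21} obtained $t^\alpha T(t)\to c$ (see also \cite{DM24}), and \cite{HM21} obtained power-law bounds for more general losses. These results were carried over to the offline setting in \cite{PDS23}. The main theorem there \cite[Theorem~3]{PDS23} concerns least squares with $\alpha>1$. Let $\epsilon_n$ be the probability that the offline chain is not ergodic. Then for $\epsilon>0$, $\zeta\in(0,1]$ and $t>t_0$, with probability larger than $1-\epsilon_n-\zeta$,
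\begin{equation}\label{eq:pds}
\frac{c-\epsilon}{2^\alpha t^\alpha}-\frac{\tilde c_1}{t\sqrt n}\sqrt{\log\frac{\tilde c_2}{\zeta}}
\;\le\; T_n(t)\;\le\;
\frac{2^\alpha(c+\epsilon)}{t^\alpha}+\frac{2\tilde c_1}{t\sqrt n}\sqrt{\log\frac{\tilde c_2}{\zeta}}.
\end{equation}

The only proof of \eqref{eq:pds} that we know is the original one. It couples three chains, unrolls their difference into products of random matrices, and uses geometric ergodicity to bound $\W_1(\pi,\pin)$. It passes to the tails by the one-dimensional formula for $\W_1$. This loses a term linear in the Wasserstein distance between the true and empirical data distributions, so that distance has to be of order $n^{-1/2}$. For this, the proof appeals to the multiscale concentration theorem of \cite{FG15}.

That last step also has a gap. Theorem~2 of \cite{FG15} is about $\W_p^p$, but it is quoted for $\W_p$ in \cite[Lemma~2]{PDS23}. In fact, $n$ balls whose radius is a small multiple of $n^{-1/d}$ carry at most half of the mass of a Gaussian law on $\R^d$. Every empirical measure is therefore at $\W_p$-distance $\gtrsim n^{-1/d}$ from that law, which excludes the rate $n^{-1/2}$ when $d\ge3$.

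\medskip
\noindent\textbf{Main idea and contributions.}
Suppose that $\W_p(\pi,\pin)\le w$ for some $p=\lambda+(1-\lambda)\alpha$ with $0<\lambda<1$. Markov's inequality bounds the error in the tail by a multiple of
\begin{equation}\label{eq:young}
\Bigl(\frac wt\Bigr)^{p}
=\Bigl(\frac1{t^{\alpha}}\Bigr)^{1-\lambda}\Bigl(\frac{w^{p/\lambda}}{t}\Bigr)^{\lambda}
\le\frac{\epsilon'}{t^{\alpha}}+C(\epsilon',\lambda)\,\frac{w^{p/\lambda}}{t},
\end{equation}
where the last step is Young's inequality and $\epsilon'>0$ is arbitrary. The first term fits into the tolerance that \eqref{eq:pds} already allows. In the second, the exponent $p/\lambda$ tends to infinity as $p\uparrow\alpha$. Thus any polynomial rate for $w$, however slow, is enough.

The resulting proof of \eqref{eq:pds} looks at a single step of the recursion and a single grid. Besides elementary inequalities, it uses only Banach's fixed point theorem and McDiarmid's inequality. It also gives a stronger conclusion (Theorem~\ref{thm:main}).

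The ingredients have precedents. Lemma~\ref{lem:fixed} is the a priori estimate in Banach's theorem. As a statement about Markov chains, it is a variant of \cite[Corollary~3.1]{RS18}, whose perturbation theory was applied to SGD in \cite{ZGRS23}. A perturbed chain inherits stability from the original one in \cite[Corollary~3.4]{RS18}, and the $\W_p$-contraction of online SGD for $p<\alpha$ appears in \cite[Theorem~8]{GSZ21}. Tails are compared through $\W_p$ with a well-chosen $p$ in \cite{AM22,FK23}, in the context of Gaussian approximation. Coverings at a single scale go back at least to \cite{HK94}. What we add is the use of \eqref{eq:young} to make these crude tools sufficient.

\section{Preliminaries and Technical Background}

\subsection{Notation and preliminary definitions}

Vectors carry the Euclidean norm and matrices the operator norm. For a random element $Y$ with law $\xi$ and $p\ge1$, put $\|Y\|_p=|\xi|_p=(\E\|Y\|^p)^{1/p}$. The distance $\W_p(\xi,\xi')$ is the infimum of $\|Y-Y'\|_p$ over all couplings of $\xi$ and $\xi'$. The set $\mathcal P_p$ consists of the laws on $\R^d$ with $|\xi|_p<\infty$. The letter $C$ denotes a deterministic constant, independent of $n$, $t$ and $\zeta$, which may change from line to line.

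Let $E_n$ be the event that, given the sample, the offline chain converges in $\W_1$ to a stationary law $\pin\in\mathcal P_1$. Put $\epsilon_n=1-\PP(E_n)$ and, on $E_n$, $m_n=|\pin|_1$. An assertion about $\pin$ is understood to include the occurrence of $E_n$. Theorem~3 of \cite{PDS23} also asks $\pin$ for a moment of order greater than one, which can only increase $\epsilon_n$.

\subsection{Heavy tails in online SGD}\label{sec:online}

As in \cite{PDS23}, the tail of the online chain is an input. We list the properties that we use.

For least squares, $z=(a,q)\in\R^{d+1}$ and $f(x,z)=\frac12(a^\top x-q)^2$. A batch $I$ acts through the map
\[
F_\theta(x)=(\Id-\eta\bfA)x+\eta\bfb,\qquad
\theta=\theta_I=(\bfA,\bfb)=\frac1b\sum_{i\in I}(a_ia_i^\top,\,a_iq_i).
\]
We regard $\theta$ as a point of $\R^D$, $D=d^2+d$, with the norm $\|\theta\|=\max(\|\bfA\|,\|\bfb\|)$. Let $\nu$ be the law of $\theta_I$, and let $\nun$ be the empirical measure of the $\binom nb$ points $\theta_I$ formed from the sample. Online SGD is driven by $\nu$ and offline SGD by $\nun$.

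\begin{assumption}\label{as:quad}
All moments of $Z_1$ are finite, and there are $\alpha>1$ and $c\ge0$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $\delta_p:=\sup_{\|u\|=1}\|(\Id-\eta\bfA)u\|_p<1$ for $1\le p<\alpha$, where $(\bfA,\bfb)\sim\nu$;
\item the online chain has a stationary law $\pi$, and $t^\alpha T(t)\to c$ as $t\to\infty$.
\end{enumerate}
\end{assumption}

This covers the Gaussian setting of \cite[Theorem~3]{PDS23}. Part (b) is the online theorem of \cite{GSZ21}, in the form \cite[Theorem~1]{PDS23}, and it defines the constant $c$ in \eqref{eq:pds}. Part (a) follows from $\E\|\Id-\eta\bfA\|^\alpha=1$ by the strict Jensen inequality. By rotation invariance, it follows equally from the equation $\E\|(\Id-\eta\bfA)e_1\|^\alpha=1$, which identifies the tail index in \cite{GSZ21,DM24}.

For strongly convex losses, take $b=1$ as in \cite{PDS23}, and set $F_z(x)=x-\eta\nabla f(x,z)$ and
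\[
R(z)=\sup_x\|\Id-\eta\nabla^2f(x,z)\|,\qquad
r(z)=\liminf_{\|x\|\to\infty}\sigma_{\min}\bigl(\Id-\eta\nabla^2f(x,z)\bigr),
\]
where $\sigma_{\min}$ is the smallest singular value. The two chains are now driven by $\mu_z$ and by the empirical measure $\mun$ of the sample.

\begin{assumption}\label{as:conv}
Each $f(\cdot,z)$ is twice differentiable, $\E\|Z_1\|<\infty$, and there are $L,\alpha>0$ and $\beta>1$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\nabla f(x,z)-\nabla f(x,z')\|\le L(1+\|x\|)\|z-z'\|$ for all $x,z,z'$;
\item $\E[r(Z_1)^\alpha]=\E[R(Z_1)^\beta]=1$ and $\PP(r(Z_1)>1)>0$;
\item the online chain has a stationary law $\pi$, and for every $\epsilon>0$,
\[
\limsup_{t\to\infty}t^{\alpha+\epsilon}T(t)>0,\qquad \limsup_{t\to\infty}t^{\beta-\epsilon}T(t)<\infty.
\]
\end{enumerate}
\end{assumption}

This covers the setting of \cite[Theorem~5]{PDS23}. Parts (b) and (c) come from \cite[Theorem~1]{HM21}, in the form \cite[Theorem~2]{PDS23}.

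\section{Main results}

\subsection{Quadratic objectives}

Let $S_n=1+n^{-1}\sum_{i=1}^n\|Z_i\|^{4\alpha}$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:quad} holds, and let $\epsilon>0$ and $\kappa\ge1$. There are deterministic constants $C,s,t_0$ with the following property. For all $n\ge b$ and $\zeta\in(0,1]$, with probability at least $1-\epsilon_n-\zeta$, simultaneously for all $t>t_0$,
\begin{equation}\label{eq:main}
\Bigl|T_n(t)-\frac{c}{t^\alpha}\Bigr|\le\frac{\epsilon}{t^\alpha}+\frac{K_n}{t}\Bigl(\frac{\log(\rme/\zeta)}{n}\Bigr)^{\kappa/2},
\qquad K_n=C(1+m_n)S_n^{s}.
\end{equation}
Moreover, for every integer $j\ge1$ we have $\epsilon_n=\mathcal O(n^{-j})$, and there is a deterministic $C_j$ such that $\PP(E_n\cap\{K_n>C_j\})\le n^{-j}$ for all $n\ge b$.
\end{theorem}

Taking $\kappa=1$ and $\zeta/2$ in place of $\zeta$ gives \eqref{eq:pds} for all $n$ and $\zeta$, with $\tilde c_1=K_n$ and $\tilde c_2=2\rme$. (If $\epsilon>c$, the lower bound in \eqref{eq:pds} is negative and holds trivially.)

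The factor $\tilde c_1$ depends on the sample in the proof of \cite{PDS23} as well. There it is built from a moment of $\pin$ and an empirical moment of the features; ours is built from the mean of $\pin$ and an empirical moment of the features and labels. Appendix~\ref{app:example} shows that no deterministic $\tilde c_1$ can serve for all $\zeta$. By the last assertion of the theorem, however, the deterministic choice $\tilde c_1=C_j$ works for every $n$ and all $\zeta\ge3n^{-j}$.

Theorem~\ref{thm:main} rests on the following statement, which holds sample by sample.

\begin{theorem}\label{thm:transfer}
Suppose that Assumption~\ref{as:quad} holds, and put $w_n=\W_\alpha(\nu,\nun)$. For all $\epsilon>0$ and $s>1$ there are deterministic $C,t_0,w_*>0$, independent of $n$, such that on $E_n$,
\begin{equation}\label{eq:transfer}
\Bigl|T_n(t)-\frac{c}{t^\alpha}\Bigr|\le\frac{\epsilon}{t^\alpha}+C(1+m_n)\frac{w_n^{s}}{t}\qquad\text{for all }t>t_0.
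\end{equation}
If $w_n\le w_*$, then $E_n$ occurs and $m_n\le C$.
\end{theorem}

Since $s$ is arbitrary, it only remains to show that $w_n$ decays at some polynomial rate. This is Lemma~\ref{lem:grid}.

\subsection{Strongly convex objectives}

The next theorem restates Theorems~5 and~6 of \cite{PDS23}. Its error term is linear in the Wasserstein distance, so the choice $p=1$ suffices.

\begin{theorem}\label{thm:conv}
Suppose that Assumption~\ref{as:conv} holds. Then $\delta_R:=\E[R(Z_1)]<1$, and on $E_n$,
\[
\W_1(\pi,\pin)\le v_n:=\frac{\eta L(1+m_n)}{1-\delta_R}\,\W_1(\mu_z,\mun).
\]
For each $\epsilon>0$ there are deterministic $c_\alpha,c_\beta,t_0>0$ such that, for every $n$, on $E_n$,
\[
\frac{c_\alpha}{(2t)^{\alpha+\epsilon}}-\frac{v_n}{t}\le T_n(t)\le\frac{c_\beta}{(t/2)^{\beta-\epsilon}}+\frac{2v_n}{t}\qquad\text{for all }t>t_0.
\]
\end{theorem}

The lower bound needs $T(t)\ge c_\alpha t^{-\alpha-\epsilon}$ at \emph{every} large $t$. This is used without proof in \cite{PDS23}, although Assumption~\ref{as:conv}(c) gives it only along a sequence. We supply the missing fact about online SGD in Appendix~\ref{app:lower}. It plays no part in Theorem~\ref{thm:main}.

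\section{Conclusion}

The approximate power law of offline SGD for least squares follows from two facts: the chain contracts in $\W_p$ for every $p$ below the tail index, and the empirical measure converges at some polynomial rate. The value of that rate affects only the factor $K_n$. For example, take $\kappa\ge1$ with $\kappa>2j(\alpha-1)$, and $\zeta=n^{-j}$, in Theorem~\ref{thm:main}. With probability $1-\mathcal O(n^{-j})$, we get $|t^\alpha T_n(t)-c|\le2\epsilon$ on the whole range $t_0<t\le n^j$.

\medskip
\noindent\textbf{Limitations.}
Our constants deteriorate as $d$ and $\kappa$ grow. We also neither prove nor need the estimate $\W_1(\pi,\pin)=\mathcal O(n^{-1/2})$, which is an intermediate claim in the proof of \cite{PDS23}.

\newpage
\appendix

\begin{center}
\Large\bf Appendix
\end{center}

\begin{itemize}[nosep]
\item Section~\ref{app:background} recalls two textbook facts.
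\item Section~\ref{app:lemmas} proves three lemmas, and Section~\ref{app:proofs} deduces the theorems.
\item Sections~\ref{app:lower} and~\ref{app:example} treat the online lower bound used in Theorem~\ref{thm:conv} and the randomness of $\tilde c_1$. Theorem~\ref{thm:main} depends on neither.
\end{itemize}

\section{Additional Technical Background}\label{app:background}

Optimal couplings for $\W_p$ exist, and $(\mathcal P_p,\W_p)$ is a complete metric space \cite[Theorems~4.1 and~6.18]{Vil09}.

McDiarmid's inequality \cite{McD89} concerns a function $\Delta$ of $n$ independent variables that changes by at most $B$ when one variable is changed. It gives $\Delta\le\E\Delta+B\sqrt{(n/2)\log(1/\zeta)}$ with probability at least $1-\zeta$.

\section{Technical Lemmas}\label{app:lemmas}

Both families of maps in Section~\ref{sec:online} satisfy
\begin{equation}\label{eq:lip}
\|F_\theta(x)-F_{\theta'}(x)\|\le\ell\,(1+\|x\|)\,\|\theta-\theta'\|,
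\end{equation}
with $\ell=\eta$ for least squares, and with $\theta=z$ and $\ell=\eta L$ under Assumption~\ref{as:conv}.

\begin{lemma}[One step]\label{lem:fixed}
Assume \eqref{eq:lip}, and let $\mu,\mu'$ be laws of $\theta$ with $\W_p(\mu,\mu')<\infty$. Suppose that the chain driven by $\mu'$ has a stationary law $\xi'\in\mathcal P_p$. Suppose also that, for some $\delta<1$ and $\Theta\sim\mu$,
\[
\|F_\Theta(x)-F_\Theta(y)\|_p\le\delta\|x-y\|\qquad\text{for all }x,y.
\]
Then the chain driven by $\mu$ has a unique stationary law $\xi$, converges to it in $\W_p$, and
\[
\W_p(\xi,\xi')\le\frac{\ell\,(1+|\xi'|_p)}{1-\delta}\,\W_p(\mu,\mu').
\]
\end{lemma}

\begin{proof}
Let $P$ be the kernel of the chain driven by $\mu$. Moving both points of a coupling by the same independent map $F_\Theta$ shows that $P$ contracts $\W_p$ by the factor $\delta$. Moving one point of law $\xi'$ by an independent coupling of $\mu$ and $\mu'$ shows that
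\[
\W_p(\xi'P,\xi')\le\ell\,(1+|\xi'|_p)\,\W_p(\mu,\mu').
\]
Hence $P$ maps $\mathcal P_p$ into itself. Banach's theorem gives an attracting fixed point $\xi$ within distance $\W_p(\xi'P,\xi')/(1-\delta)$ of $\xi'$. Since $\xi$ attracts every Dirac mass, dominated convergence rules out any other stationary law.
\end{proof}

\begin{lemma}[Tails]\label{lem:tails}
Let $W=\W_p(\pi,\pin)$. For all $t,u>0$,
\[
T(t+u)-(W/u)^p\le T_n(t)\le T(t-u)+(W/u)^p.
\]
\end{lemma}

\begin{proof}
By Markov's inequality, the two points of an optimal coupling are more than $u$ apart with probability at most $(W/u)^p$.
\end{proof}

\begin{lemma}[A crude rate]\label{lem:grid}
Suppose that Assumption~\ref{as:quad} holds. Let $\zeta\in(0,1]$, $\rho=\sqrt{\log(\rme/\zeta)/n}$ and $\gamma=1/(2\alpha(D+1))$. With probability at least $1-\zeta$, we have $w_n\le CS_n\rho^\gamma$.
\end{lemma}

\begin{proof}
Since $\|\theta_I\|\le b^{-1}\sum_{i\in I}\|Z_i\|^2$, Jensen's inequality gives $|\nu|_{2\alpha}+|\nun|_{2\alpha}\le CS_n$. This settles the case $\rho>1$. Otherwise, tile $\R^D$ by cubes $Q$ of side $h=\rho^{1/(D+1)}\le1$, and put
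\[
\Delta=\sum_Q|\nun(Q)-\nu(Q)|.
\]

We have $\E\,\nun(Q)=\nu(Q)$. Disjoint batches are independent, and at most a fraction $b^2/n$ of the pairs of batches overlap, so $\operatorname{Var}\nun(Q)\le b^2\nu(Q)/n$. The cubes have diameter at most $dh\le d$, so Markov's inequality gives $\nu(Q)\le C(1+\|\theta\|)^{-2D-2}$ for every $\theta\in Q$. Therefore
\[
\E\Delta\le\frac b{\sqrt n}\sum_Q\sqrt{\nu(Q)}
\le\frac{C}{h^D\sqrt n}\int_{\R^D}\frac{\mathrm d\theta}{(1+\|\theta\|)^{D+1}}
\le\frac{C}{h^D\sqrt n}.
\]
One data point belongs to a fraction $b/n$ of the batches, so changing it changes $\Delta$ by at most $2b/n$. By McDiarmid's inequality, $\Delta\le Ch^{-D}\rho=Ch$ with probability at least $1-\zeta$.

Now couple $\nu$ and $\nun$ by matching the mass $\min(\nu(Q),\nun(Q))$ inside each cube. The two points lie in the same cube except with probability $\Delta/2$. On the exceptional event we use the Cauchy--Schwarz inequality, and obtain
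\[
w_n\le dh+\Delta^{1/(2\alpha)}\bigl(|\nu|_{2\alpha}+|\nun|_{2\alpha}\bigr)\le CS_nh^{1/(2\alpha)}=CS_n\rho^\gamma.\qedhere
\]
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:transfer}}

\begin{proof}
Put $\lambda=\alpha/(s+\alpha-1)\in(0,1)$ and $p=s\lambda$. Then $p=\lambda+(1-\lambda)\alpha\in(1,\alpha)$, so \eqref{eq:young} holds with $p/\lambda=s$. Let $w_*=(1-\delta_p)/(2\eta)$. By Assumption~\ref{as:quad}(b), we have $\pi\in\mathcal P_p$, and we can fix $\tau\in(0,1)$ and $t_0\ge1$ such that
\[
\bigl|T((1\pm\tau)t)-ct^{-\alpha}\bigr|\le\tfrac{\epsilon}{2}\,t^{-\alpha}\qquad\text{for all }t>t_0.
\]

Suppose first that $w_n\le w_*$. Couple $(\bfA,\bfb)\sim\nu$ and $(\bfA',\bfb')\sim\nun$ optimally for $\W_\alpha$. For every unit vector $u$,
\[
\|(\Id-\eta\bfA')u\|_p\le\delta_p+\eta w_n\le\frac{1+\delta_p}{2}<1.
\]
So the \emph{offline} chain contracts, and Lemma~\ref{lem:fixed} applies with $\mu=\nun$, $\mu'=\nu$ and $\xi'=\pi$. It shows that $E_n$ occurs and that $\W_p(\pi,\pin)\le Cw_n$. In particular $m_n\le|\pi|_1+Cw_*$. Lemma~\ref{lem:tails} with $u=\tau t$ now gives, for $t>t_0$,
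\[
|T_n(t)-ct^{-\alpha}|\le\tfrac{\epsilon}{2}\,t^{-\alpha}+C(w_n/t)^p,
\]
and \eqref{eq:young} with $\epsilon'=\epsilon/(2C)$ gives \eqref{eq:transfer}.

If instead $w_n>w_*$, then on $E_n$ Markov's inequality gives, for $t\ge1$,
\[
|T_n(t)-ct^{-\alpha}|\le\frac{m_n+c}{t}\le\frac{m_n+c}{w_*^s}\cdot\frac{w_n^s}{t}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $s=\kappa/\gamma$ in Theorem~\ref{thm:transfer} and insert the bound of Lemma~\ref{lem:grid}. This is \eqref{eq:main}.

For the last assertion, let $k=j+1$. The variable $S_n-\E S_n$ is an average of centered i.i.d.\ variables with all moments finite, so its moment of order $2k$ is $\mathcal O(n^{-k})$. Use Markov's inequality, and Lemma~\ref{lem:grid} with $\zeta=n^{-k}$. For large $n$, outside an event of probability $\mathcal O(n^{-k})$, we get $S_n\le\E S_1+1$ and $w_n\le C(\log(\rme n^k)/n)^{\gamma/2}\le w_*$. By Theorem~\ref{thm:transfer}, $E_n$ then occurs and $K_n\le C$. This proves both claims for large $n$. Since $K_n$ is finite on $E_n$, enlarging $C_j$ covers the finitely many remaining $n$.
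\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

\begin{proof}
Since $R\ge r$, the variable $R(Z_1)$ is not almost surely $1$, and the strict Jensen inequality gives $\delta_R<1$. The map $F_z$ is $R(z)$-Lipschitz. Lemma~\ref{lem:fixed} with $p=1$, $\mu=\mu_z$ and $\mu'=\mun$ therefore gives $\W_1(\pi,\pin)\le v_n$. By Lemma~\ref{lem:tails},
\[
T(2t)-v_n/t\le T_n(t)\le T(t/2)+2v_n/t.
\]
Bound $T(t/2)$ by Assumption~\ref{as:conv}(c), and $T(2t)$ by Lemma~\ref{lem:lower} below.
\end{proof}

For least squares, the same use of Lemma~\ref{lem:fixed} gives $\W_1(\pi,\pin)\le\eta(1+m_n)\W_1(\nu,\nun)/(1-\delta_1)$ on $E_n$. As $\delta_1\le\E\|\Id-\eta\bfA\|$, and $L^p$ norms increase with $p$, this contains \cite[Theorem~4]{PDS23}.

\section{The Online Lower Bound for Strongly Convex Objectives}\label{app:lower}

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{as:conv}, $\liminf_{t\to\infty}t^sT(t)>0$ for every $s>\alpha$.
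\end{lemma}

\begin{proof}
\emph{Step 1: $\liminf_{\|x\|\to\infty}\|F_z(x)\|/\|x\|\ge r(z)$.}
This is the role that $r$ plays in \cite{HM21}. We verify it by the ray-lifting argument behind Hadamard's global inversion theorem \cite{Pla74}. Write $F=F_z$, let $0<r'<r(z)$, and choose a closed ball $B=\{\|x\|\le\varrho\}$ outside which $\sigma_{\min}(\nabla F)\ge r'$. Put $H=\max_B\|F\|$. A differentiable map from an open subset of $\R^d$ to $\R^d$ with everywhere invertible derivative is a local homeomorphism \cite{SR02}; for $C^1$ maps this is the usual inverse function theorem. So $F$ has local inverses outside $B$, and they are locally $1/r'$-Lipschitz.

It suffices to show that $r'(\|x\|-\varrho)\le\|F(x)\|+H$ for all $x$. Suppose that this fails at $x$. Lift each unit-speed ray from $F(x)$ through the local inverses, starting at $x$. The lift has speed at most $1/r'$ and continues until it reaches $B$. If it did so at time $\tau$, we would have $r'(\|x\|-\varrho)\le\tau\le\|F(x)\|+H$, which is impossible. Hence all rays lift in full, and define a map $G:\R^d\to\R^d\setminus B$ with $F\circ G=\mathrm{id}$.

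The map $G$ is continuous, because the finitely many local inverses that lift a segment also lift the nearby segments. Its range is open, because $G$ agrees locally with a local inverse of $F$. Its range is also closed, because it equals $\{y:G(F(y))=y\}$. Since this range misses $B$, we contradict the connectedness of $\R^d$.

\emph{Step 2: comparison with a power.}
Let $r_K(z)=\min\{K,\inf_{\|x\|\ge K}\|F_z(x)\|/\|x\|\}$. The strict Jensen inequality gives $\E[r(Z_1)^s]>1$. By Step~1 and monotone convergence, we can fix $K\ge1$ with $\Lambda:=\E[r_K(Z_1)^s]>1$. For $t\ge K^2$ we have $t/r_K\ge K$, so stationarity gives
\[
T(t)\ge\E\bigl[T(t/r_K(Z_1))\bigr],\qquad\text{with the convention }T(\infty)=0.
\]
Put $c_*=K^sT(K^2)$, which is positive by Assumption~\ref{as:conv}(c), and let
\[
g=\sup_{t\ge K}\,(c_*t^{-s}-T(t))_+<\infty.
\]
On $[K,K^2]$ we have $T(t)\ge c_*t^{-s}$. For $t\ge K^2$, the stationarity bound gives $\Lambda T(t)\ge T(t)\ge\Lambda c_*t^{-s}-g$. Therefore $g\le g/\Lambda$, and $g=0$.
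\end{proof}

\section{Why the Constant Depends on the Sample}\label{app:example}

Let $d=b=1$, let $a$ and $q$ be independent standard Gaussians, and fix $n$ and an admissible step size. For large $t$, the event
\[
\bigl\{\,1/(4t)\le a_i\le1/(2t)\ \text{ and }\ 1\le q_i\le2\ \text{ for all }i\le n\,\bigr\}
\]
has probability at least $c't^{-n}$, where $c'>0$ does not depend on $t$. On this event, each update
\[
x\mapsto(1-\eta a_i^2)\,x+\eta a_i^2\,(q_i/a_i)
\]
is a contraction that preserves $[2t,8t]$. So $E_n$ occurs, $\pin$ has compact support, and $T_n(t)=1$.

Now take $\zeta=c't^{-n}/2$. If $\tilde c_1$ and $\tilde c_2$ were deterministic, the right-hand side of \eqref{eq:pds} would be $\mathcal O(\sqrt{\log t}/t)$, which is less than $1$ for large $t$. The bound would then fail on a part of $E_n$ of probability at least $2\zeta$. For \eqref{eq:pds} to hold at every confidence level, $\tilde c_1$ must therefore be allowed to depend on the sample, as it does both in the proof of \cite{PDS23} and in Theorem~\ref{thm:main}.

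\end{document}
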